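\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wl}{\underline{\omega}}
\newcommand{\wh}{\overline{\omega}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title[Efficient Social Learning from an Unknown Source]{Efficient Social Learning from a Source of Unknown Informativeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In sequential social learning with Gaussian signals of known informativeness, rational agents make infinitely many mistakes in expectation. We show that this changes once they are uncertain about how informative their common source is. For every prior, the expected number of mistakes is finite conditional on any source stronger than the weakest informative one, and hence on almost every source if the prior is atomless. We find a sharp threshold for general log-concave signals, determine the rate at which mistakes vanish, and show that no strategy profile that herds correctly improves on this rate. Society never learns the degree of informativeness. Yet if the prior puts enough weight on very weak sources, it does learn whether the source is informative at all.
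\end{abstract}

\maketitle

\section{Introduction}

Two results summarize what is known about rational herding with unbounded signals. Agents eventually choose the correct action \citep{SS}. But they often take very long to do so: with Gaussian signals, and with many others, the expected number of agents who choose incorrectly is infinite \citep{RV}. Learning is then called \emph{inefficient}. The usual explanation is an informational externality, and the remedies that have been studied give agents wrong beliefs \citep{ABMPT} or offer them an unlimited total of subsidies \citep{BHJ}.

These results assume that agents know exactly how informative their signals are. \citet{Huang} drops this assumption. She considers a source that is either informative or pure noise, shows that society may never find out which, and asks what happens with varying degrees of informativeness. In her model the uncertainty has no effect on behavior. In this paper we show that with varying degrees it has a large effect: under all but the weakest source, it makes learning efficient.

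Formally, we add an unknown degree of informativeness $\omega\ge0$ to the model of \citet{Banerjee} and \citet{BHW}. Agents are Bayesian and selfish, and they share an arbitrary, correct prior on $\omega$. In the leading example, the state is $\theta\in\{-1,+1\}$ and signals are normal with mean $\theta\omega$ and unit variance. More generally, any symmetric signal structure whose log-likelihood ratio has a positive log-concave density can serve as one of the sources. Let $\wl$ be the infimum of the positive degrees of informativeness that the prior allows.

Our main result (Theorem \ref{thm:main}) is that learning is efficient conditional on $\omega$ if $\omega-\wl$ exceeds a tail index $\kappa$, and inefficient if it falls short of $\kappa$. The index is zero unless the tails of the signals are doubly exponentially thin. For all the usual distributions, learning is therefore efficient under \emph{every} source with $\omega>\wl$. It is enough that agents assign an arbitrarily small probability to a source that is slightly weaker than the true one. If the prior is atomless, learning is efficient under almost every source.

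We then find the speed of learning (Theorem \ref{thm:rate}). With Gaussian signals and known $\omega$, the probability that agent $t$ errs vanishes more slowly than every power of $t$. With unknown $\omega>\wl$, it equals
\[
\frac1t\exp\Big(-\big(\omega+\wl+o(1)\big)\sqrt{2\log t}\Big).
\]
A planner who dictates all strategies and ensures correct herding cannot improve this rate at any such $\omega$. In this sense the informational externality no longer slows learning.

The mechanism is as follows. A long herd is strong evidence against the hypothesis that the herd is wrong and the source is strong, since someone would then have dissented. It is much weaker evidence against the hypothesis that the herd is wrong and the source is weak. The signal needed to break a herd is therefore determined by the weakest source. If the true source is stronger, such signals arrive much more often when the herd is wrong, and less often when it is right. Agents never stop allowing for the weak source, because a correct herd is compatible with every degree of informativeness.

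These statements are conditional on the source, and the qualification matters. With Gaussian signals, the expected number of mistakes is still infinite when averaged over the prior (Proposition \ref{prop:exante}). What we show is that slow learning is confined to the weakest end of the range of sources.

Finally, we return to whether an observer can tell an informative source from noise. With a single informative Gaussian source and noise of the same variance, he cannot \citep[Proposition 2]{Huang}. We show that he can once the prior puts at least polynomial weight on sources close to noise (Theorem \ref{thm:info}), although these would seem to make his task harder.

\subsection*{Related Literature}
The study of efficiency begins with an example of \citet{Sorensen}. For a known source, \citet{RV} characterize efficiency and \citet{HMT} study the speed at which beliefs converge. When private beliefs have polynomial tails, \citet{BHJ} prove that no policy for disclosing past actions restores efficiency, even together with a finite budget for transfers.

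The closest result is that of \citet{ABMPT}, who develop an idea of \citet{BW}. They show that learning is efficient if agents dogmatically underestimate the quality of others' signals by a suitably small amount. Their theorem concerns polynomial tails and excludes Gaussian signals. The idea that discounting others' information shortens wrong herds is theirs. Like them, and like \citet{HMT} and \citet{RV}, we bound the number and the length of runs of identical actions. Our agents, however, are correctly specified and revise their beliefs about the source. Their public belief can be infinite-dimensional, and the main step is to control it uniformly over histories.

Our model can also be read as one with many states. \citet{KLLR} and \citet{ChenX} give conditions for eventual learning in such models, and the former leave its speed open. \citet{ChenJ} shows that ambiguity about others' signals can produce wrong cascades. Our Theorem \ref{thm:info} uses the insight of \citet{Huang} that noise is detected through perpetual disagreement.

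\section{Model}

The payoff-relevant state $\theta\in\{-1,+1\}$ is uniformly distributed. Independently, nature draws the informativeness $\omega\ge0$ of a common source from a prior $\nu$. Neither is observed. Agents $t=1,2,\dots$ act in order. Agent $t$ sees the history $H_t=(a_1,\dots,a_{t-1})$ and a private signal $s_t\in\mathbb R$, and chooses $a_t\in\{-1,+1\}$ to maximize the probability that $a_t=\theta$.

\subsection*{Information Structure}
Let $f_0$ be a positive, even, log-concave density on $\mathbb R$. It describes pure noise. The function $\psi(\mu)=\log\int e^{\mu s}f_0(s)\,ds$ is even, convex and nonnegative, and it is finite exactly on an open interval $M=(-\wh,\wh)$ with $0<\wh\le\infty$. For $\mu\in M$, let
\[
f_\mu(s)=e^{\mu s-\psi(\mu)}f_0(s).
\]
Write $F_\mu$ for the distribution function and $G_\mu=1-F_\mu$ for the upper tail, so that $F_\mu(-y)=G_{-\mu}(y)$.

Given $(\theta,\omega)$, signals are i.i.d.\ with density $f_{\theta\omega}$. The prior $\nu$ is any probability measure on $[0,\wh)$ whose restriction $\nu_+$ to $(0,\wh)$ is nonzero. Given $\omega$, the log-likelihood ratio of a signal $s$ is $2\omega s$. Agents thus know how signals are ranked, but not how much weight they deserve.

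This family accommodates any symmetric signal structure whose log-likelihood ratio has a positive log-concave density, a condition also used by \citet{SST}. If $g$ is the density of half the log-likelihood ratio in state $+1$, take $f_0(s)\propto e^{-s}g(s)$. The given structure is then the source $\omega=1$.

\subsection*{Agents' Behavior}
Let $\Prob_\mu$ be the distribution of play when signals are i.i.d.\ with density $f_\mu$, and let $L_t(\mu)$ be the $\Prob_\mu$-probability of the realized history $H_t$. Call a positive function $\Lambda$ on $M$ \emph{balanced} if
\[
\int\Lambda(w)\,d\nu_+(w)=\int\Lambda(-w)\,d\nu_+(w)<\infty .
\]

\begin{lemma}\label{lem:cutoff}
After each history there is a unique $x_t\in\mathbb R$ such that $\mu\mapsto L_t(\mu)f_\mu(x_t)$ is balanced. Agent $t$ chooses $+1$ if $s_t>x_t$ and $-1$ if $s_t<x_t$. Moreover, $x_1=0$, and $x_{t+1}>x_t$ whenever $a_t=-1$.
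\end{lemma}

The equilibrium is therefore unique up to null sets. It is also symmetric: reversing all actions replaces $x_t$ by $-x_t$ and $L_t(\mu)$ by $L_t(-\mu)$.

\subsection*{Efficient Learning}
Let $W=\#\{t:a_t\ne\theta\}$ be the number of mistakes. \emph{Correct herding} holds if $W<\infty$ almost surely conditional on $\omega>0$. Learning is \emph{efficient at $\omega$} if $\E[W\mid\omega]<\infty$. This is the criterion of \citet{RV}, applied to the source that society actually faces. Conditioning on $\omega$ means that signals are drawn from $f_{\theta\omega}$ while strategies are held fixed, so it is defined for every $\omega\in[0,\wh)$.

\section{Weak Sources and Thin Tails}

Our results depend on the prior through the \emph{weakest source}
\[
\wl=\inf\Omega,\qquad\text{where }\Omega=\{\beta\in(0,\wh):\nu((0,\beta])>0\}.
\]
We allow $\wl=0$. The set $\Omega$ consists of $(\wl,\wh)$, together with $\wl$ if it is an atom of $\nu_+$, and it carries all of $\nu_+$. The results depend on the noise through the \emph{tail index}
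\[
\kappa=\limsup_{y\to\infty}\frac1y\log\log\frac1{G_0(y)}\in[0,\infty].
\]
To state rates, we use the size of a signal that the weakest source produces once in $t$ draws:
\[
z_t=\min\{z\ge0:G_{\wl}(z)\le1/t\},\qquad t\in[1,\infty).
\]

\begin{example}[Gaussian Signals]
If $f_0$ is standard normal, then $s_t\sim\mathcal N(\theta\omega,1)$. Here $\kappa=0$ and $z_t\sim\sqrt{2\log t}$.
\end{example}

\begin{example}[Beta Signals]\label{ex:beta}
Let $f_0(s)\propto(\cosh s)^{-b}$ with $b>1$. Under $f_\mu$, the variable $1/(1+e^{-2s})$ has the beta distribution with parameters $(b+\mu)/2$ and $(b-\mu)/2$. For $\omega=1$ this variable is the private belief, and $b=3$ gives uniformly distributed private beliefs. Here $\kappa=0$ and $z_t\sim(\log t)/(b-\wl)$.
\end{example}

\begin{example}[Very Thin Tails]
Every density $f_0(s)\propto\exp(-|s|^p)$ with $p\ge1$ has $\kappa=0$. The density $f_0(s)\propto\exp(-\cosh bs)$ has $\kappa=b$.
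\end{example}

\section{Main Results}

\subsection{A Benchmark}
Suppose that $\omega>0$ is commonly known, and let $Q$ be the unconditional distribution function of the private belief. \citet{RV} show that learning is efficient if and only if $\int_0^1dq/Q(q)<\infty$. This condition fails for Gaussian signals of any precision. It also fails at $\omega=1$ in Example \ref{ex:beta} whenever $b\ge3$.

\subsection{Uncertain Informativeness}
Under uncertainty, the relevant quantity is the distance between the true source and the weakest one.

\begin{theorem}\label{thm:main}
Fix any prior $\nu$ and any $\omega\in(0,\wh)$.
\begin{enumerate}
\item If $\omega-\wl>\kappa$, learning is efficient at $\omega$. In fact, $\E[W^p\mid\omega]<\infty$ for every $p\ge1$.
\item If $\omega-\wl<\kappa$, learning is not efficient at $\omega$.
\end{enumerate}
In particular, if $\kappa=0$ and $\wl$ is not an atom of $\nu_+$, learning is efficient at almost every informative source.
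\end{theorem}

For example, take any signal structure with $\kappa=0$ as the source $\omega=1$. Let the prior put probability $1-\eps$ on this source and probability $\eps$ on the source $1-\eps$. Then learning is efficient at $\omega=1$ for every $\eps\in(0,1)$. A known source with $\kappa=0$ lies on the boundary $\omega-\wl=\kappa$, where the benchmark shows that either outcome is possible.

\subsection{The Speed of Learning}
We next compare the equilibrium with a planner who can dictate behavior. A \emph{strategy profile} is any sequence of measurable, possibly randomized, rules mapping $(H_t,s_t)$ to $a_t$. The rules need not be optimal for the agents.

\begin{theorem}\label{thm:rate}
Suppose that $\kappa=0$ and $\omega>\wl$.
\begin{enumerate}
\item In equilibrium,
\[
\Prob[a_t\ne\theta\mid\omega]=\frac1t\,e^{-(\omega+\wl+o(1))z_t}.
\]
\item Under any strategy profile for which correct herding holds, and for any $\eps>0$,
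\[
\Prob[a_t\ne\theta\mid\omega]\ge\frac1t\,e^{-(\omega+\wl+\eps)z_t}\quad\text{for infinitely many }t.
\]
\end{enumerate}
\end{theorem}

The equilibrium thus attains the best possible coefficient $\omega+\wl$ at all sources above $\wl$ simultaneously. In Example \ref{ex:beta}, the mistake probability is $t^{-(b+\omega)/(b-\wl)+o(1)}$. With uniform private beliefs, a slight doubt about the source turns a non-summable mistake probability into one that is close to $t^{-2}$.

\subsection{Gaussian Private Signals}
For Gaussian signals we can also settle the boundary case.

\begin{corollary}\label{cor:gauss}
Suppose that $s_t\sim\mathcal N(\theta\omega,1)$. For every prior, learning is efficient at $\omega>0$ if and only if $\omega>\wl$. In that case,
\[
\Prob[a_t\ne\theta\mid\omega]=\frac1t\exp\Big(-\big(\omega+\wl+o(1)\big)\sqrt{2\log t}\Big).
\]
\end{corollary}

Suppose a regulator could announce $\omega$ before play begins. At every source above $\wl$, the announcement would raise the expected number of mistakes from finite to infinite.

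\section{Connections to Learning about Informativeness}

If society could infer $\omega$ from actions, one would expect behavior to revert to the benchmark. It cannot.

\begin{proposition}\label{prop:herd}
Correct herding holds in equilibrium. Moreover, for any $\omega,\omega'\in\Omega$, the distributions of $(a_1,a_2,\dots)$ under $\Prob_\omega$ and $\Prob_{\omega'}$ are mutually absolutely continuous.
\end{proposition}

Hence no statistic of the actions, including the frequency of switches, separates weak from strong sources with certainty.

Separating informative sources from noise is a different problem. Let $q_t=\Prob[\omega>0\mid H_t]$. Following \citet{Huang}, we say that \emph{asymptotic learning of informativeness} holds if $q_t$ converges almost surely to the indicator of $\{\omega>0\}$.

\begin{theorem}\label{thm:info}
Suppose that $\nu(\{0\})>0$. Asymptotic learning of informativeness fails if $\wl>0$. It holds if there is a $k>0$ such that $\nu((0,\eps])\ge\eps^k$ for all small $\eps>0$.
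\end{theorem}

Very weak sources keep agents so skeptical of herds that even noise overturns every herd, while each informative source still leads to consensus. For instance, let signals be Gaussian and let $\nu$ mix an atom at zero with a uniform distribution on $(0,1]$. Then society learns whether its source is informative, and learning is efficient at every informative source. If the uniform distribution is replaced by an atom at $1$, neither conclusion holds.

\section{Analysis}

\subsection{Agents' Belief Dynamics}
The public belief is a measure over $(\theta,\omega)$, and the cutoff does not follow a one-dimensional recursion. In principle, some histories could make weak sources so unlikely that the next wrong herd lasts almost as long as in the benchmark. We rule this out by studying an agent whose signal is exactly at the cutoff. Her likelihood function $\mu\mapsto L_t(\mu)f_\mu(x_t)$ is balanced, and it is log-concave by Lemma \ref{lem:signals} in the appendix.

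\begin{lemma}[Balance]\label{lem:balance}
Let $0<\alpha<\beta<\wh$ satisfy $\nu([\alpha,\beta])>0$. Let $\Lambda$ be balanced and log-concave, and put
\[
R=\int_{(\beta,\wh)}\Lambda\,d\nu\Big/\int_{[\alpha,\beta]}\Lambda\,d\nu .
\]
\begin{enumerate}
\item $R\le1/\nu([\alpha,\beta])$.
\item If $\phi:M\to\mathbb R$ is concave and $\int(\Lambda e^\phi)(w)\,d\nu_+\le\int(\Lambda e^\phi)(-w)\,d\nu_+$, then
\[
\phi(\beta)-\phi(-\wl)\le\frac\beta\alpha\log(1+R).
\]
\end{enumerate}
\end{lemma}

Part (i) says that an agent who is undecided about the state cannot be confident that the source is strong. Part (ii) says that enough further evidence for $\beta$ against $-\wl$ must tip her toward $+1$. The amount needed is bounded independently of the history.

\subsection{Runs}
A \emph{run} is a maximal block of identical actions. By symmetry, it suffices to study runs of $-1$. Fix a history that ends with the first action of such a run. Let $y_n$ be the cutoff of the agent who arrives when the run has lasted $n$ periods. The sequence $y_1<y_2<\cdots$ is determined by the fixed history. Conditional on that history, the length $N$ of the run satisfies
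\begin{equation}\label{eq:N}
\Prob_\mu[N>n]=\prod_{k=1}^n\big(1-G_\mu(y_k)\big).
\end{equation}

\begin{proposition}\label{prop:run}
For each $\beta\in\Omega$ there is a constant $C$ such that, for every run of $-1$ and all $1\le m\le n$:
\begin{enumerate}
\item $|y_1|\le C$, $y_{n+1}-y_n\le C$, and $\lim_ky_k=\infty$;
\item $\sum_{k=m}^{n}G_{\wl}(y_k)\le C(1+y_n-y_m)$;
\item $y_n-y_m\le C\big(1+\sum_{k=m}^{n-1}G_\beta(y_k)\big)$.
\end{enumerate}
\end{proposition}

With a known source $\omega$, the cutoff rises at a speed proportional to $G_\omega$. Proposition \ref{prop:run} says that, on average, it now rises at a speed between $G_{\wl}$ and $G_\beta$ for every $\beta>\wl$. This holds after every history.

\subsection{Proof Sketch of Theorem \ref{thm:main}}
By Proposition \ref{prop:run}, while the cutoff crosses a long enough interval of fixed length near $y$, the probabilities of dissent under $f_\beta$ add up to at least one. If the run is wrong and $\omega>\beta$, the true probabilities are larger by a factor of order $e^{(\omega-\beta)y}$. The chance that a wrong run reaches cutoff $y$ is therefore roughly $\exp(-e^{(\omega-\wl)y})$. Waiting for a dissenter at that cutoff takes $1/G_\omega(y)$ periods, which is roughly $\exp(e^{\kappa y})$ at worst. Comparing the two gives the threshold. Finally, each correct run lasts forever with probability bounded away from zero, so the number of wrong runs has a geometric tail.

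\section{Discussion}

\subsection{Averaging over Sources}
The gains in Theorem \ref{thm:rate} are not uniform as $\omega$ approaches $\wl$.

\begin{proposition}\label{prop:exante}
If $\kappa=0$, then in equilibrium $\Prob[a_t\ne\theta\mid\omega>0]\ge e^{-(2\wl+o(1))z_t}$.
\end{proposition}

For Gaussian signals this bound is $t^{-o(1)}$ under every prior, including a known source. With an atomless prior, $\E[W\mid\omega]$ is thus almost surely finite but not integrable.

\subsection{Non-Uniform Priors and Continuous States}
Suppose that $\nu(\{0\})=0$ and $\Prob[\theta=+1]=\pi\in(0,1)$. The two integrals in the definition of balance, and in Lemma \ref{lem:balance}(ii), then receive weights $\pi$ and $1-\pi$. The bound in Lemma \ref{lem:balance}(i) is multiplied by $\max\{1,(1-\pi)/\pi\}$, the first cutoff is some other constant, and each use of symmetry exchanges $\pi$ with $1-\pi$. Nothing else changes in the proofs of Theorems \ref{thm:main} and \ref{thm:rate}, so they do not rely on a uniform prior.

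The results also cover investment in a project with a real-valued return $\mu$, where action $a$ pays $a\mu$. If the prior on $\mu$ is symmetric with a finite mean, agents behave as in our model with $\nu(dw)\propto w\,\Prob[|\mu|\in dw]$. With a centered normal prior and normal signals, the expected number of mistakes is therefore finite in every state $\mu\ne0$.

\subsection{Connections to Misspecified Learning}
By Proposition \ref{prop:run}, agents interpret a herd as though it came from the weakest source. When $\omega>\wl$, they look like the condescending agents of \citet{ABMPT}. There is one important difference. In that model, too much condescension prevents herds from forming. Here there is no upper limit on $\omega-\wl$, because an agent who doubts the common source doubts her own signal too.

\section{Conclusion}

For the standard signal distributions, inefficient learning at a given source requires that agents be sure no weaker informative source is possible. Any doubt in that direction persists forever and makes learning efficient, at a rate that a planner who ensures correct herding cannot improve.

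The proofs use log-concavity and binary actions to keep weak sources relevant after every history, and they take the noise density $f_0$ as known. We leave open how far these assumptions can be relaxed, and whether the same effect arises when agents observe only some of their predecessors.

\appendix
\numberwithin{equation}{section}

\section{Omitted Proofs From the Main Text}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f_0$, on $\nu$, and on fixed parameters such as $\omega,\mu,\beta,\delta$. They do not depend on time, on the history, or on the run. We write $A\asymp B$ if $cB\le A\le CB$.

Each $f_\mu$ is log-concave in $s$, so $f_\mu/G_\mu$ is nondecreasing and $f_\mu/F_\mu$ is nonincreasing \citep{BB}. By the monotone likelihood ratio property, $F_\mu(y)$ is strictly decreasing in $\mu$.

\begin{lemma}\label{lem:signals}
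Fix $\mu<\mu'$ in $M$ and $y_*\in\mathbb R$.
\begin{enumerate}
\item For each $y$, the functions $f_\cdot(y)$, $F_\cdot(y)$ and $G_\cdot(y)$ are log-concave on $M$.
\item $G_{\mu'}(y)\asymp e^{(\mu'-\mu)y}G_\mu(y)$ for $y\ge y_*$. Also, $G_w(y)\le2e^{wy}G_0(y)$ for $w\in[0,\wh)$ and $y\ge0$.
\item $G_\mu(y+u)\le e^{-cu}G_\mu(y)$ for $y,u\ge0$.
\item $-\log F_\mu(y)\asymp G_\mu(y)$ and $\log\big(F_\mu(y)/F_{\mu'}(y)\big)\asymp G_{\mu'}(y)$ for $y\ge y_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The claim for $f$ is the convexity of $\psi$. Next,
\[
\partial_\mu^2\log F_\mu(y)=\operatorname{Var}_\mu(s\mid s\le y)-\operatorname{Var}_\mu(s).
\]
Truncating a log-concave density reduces its variance \citep[see][]{HH}. Indeed, the map $T(s)=F_\mu^{-1}(F_\mu(y)F_\mu(s))$ sends $f_\mu$ to its truncation, and $T(s)\le s$. Hence
\[
0<T'(s)=\frac{(f_\mu/F_\mu)(s)}{(f_\mu/F_\mu)(T(s))}\le1,
\]
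and a $1$-Lipschitz map cannot raise the variance. The claim for $G$ follows by symmetry.

(ii) We have
\[
e^{-(\mu'-\mu)y}\frac{G_{\mu'}(y)}{G_\mu(y)}=e^{\psi(\mu)-\psi(\mu')}\,\E_\mu\big[e^{(\mu'-\mu)(s-y)}\mid s>y\big].
\]
The expectation is at least one. It is nonincreasing in $y$ because the hazard rate is nondecreasing. This proves the first claim. For the pair $(0,w)$, the left side is at most $2$ at $y=0$, which proves the second.

(iii) On $[0,\infty)$ the hazard rate is at least $f_\mu(0)/G_\mu(0)$.

(iv) On $[y_*,\infty)$, both $F_\mu$ and $F_{\mu'}$ are bounded away from zero. So $-\log F_\mu\asymp G_\mu$ and $\log(F_\mu/F_{\mu'})\asymp G_{\mu'}-G_\mu$. The ratio $G_\mu/G_{\mu'}$ is continuous, less than one, and tends to zero by (ii). It is therefore bounded away from one.
\end{proof}

By (ii) and (iii), the functions $\log(1/G_\mu(y))$ grow at least linearly and differ from each other by $O(y)$. Thus $\kappa$ is unchanged if $G_0$ is replaced by any $G_\mu$. Note also that $z_1=0$, that $G_{\wl}(z_t)=1/t$ for $t\ge2$, and that $z_t\to\infty$. By (iii),
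\begin{equation}\label{eq:z}
0\le z_t-z_\tau\le C\log(t/\tau)\qquad(1\le\tau\le t).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:cutoff}]
We argue by induction on $t$. Earlier cutoffs are finite, so $0<L_t\le1$. The event $\omega=0$ contributes equally to both states. Hence, given $s_t=s$, the gain from choosing $+1$ rather than $-1$ has the sign of
\[
\Gamma_t(s)=\int e^{-\psi(w)}\big(L_t(w)e^{ws}-L_t(-w)e^{-ws}\big)\,d\nu_+(w).
\]
Markov's inequality gives $e^{\mu s-\psi(\mu)}\le1/\min\{F_0(s),G_0(s)\}$, so $\Gamma_t$ is finite and continuous. It increases strictly from $-\infty$ to $\infty$, and $x_t$ is its zero. Clearly $\Gamma_1(0)=0$. If $a_t=-1$, then $L_{t+1}(\mu)=L_t(\mu)F_\mu(x_t)$. Since $F_w(x_t)<F_0(x_t)<F_{-w}(x_t)$ for $w>0$, we get $\Gamma_{t+1}(x_t)<0$, and so $x_{t+1}>x_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Let $A$ be the common value of the two integrals in the definition of balance. Let $A_1=\int_{[\alpha,\beta]}\Lambda\,d\nu$ and $A_2=\int_{(\beta,\wh)}\Lambda\,d\nu$.

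(i) Put $\Lambda_*=\min\{\Lambda(\alpha),\Lambda(\beta)\}$. Log-concavity gives $A_1\ge\Lambda_*\nu([\alpha,\beta])$, so it suffices to show that $A_2\le\Lambda_*$. If $\Lambda(\beta)\le\Lambda(\alpha)$, then $\Lambda\le\Lambda_*$ to the right of $\beta$, and the claim follows. Otherwise $\Lambda\le\Lambda_*$ to the left of $\alpha$, and
\[
A_2\le A=\int\Lambda(-w)\,d\nu_+\le\Lambda_*.
\]

(ii) Normalize $\phi(-\wl)=0$. We may assume that $D=\phi(\beta)>0$. By concavity, $\phi\le0$ on $(-\wh,-\wl]$, $\phi\ge0$ on $(0,\beta]$, and $\phi\ge D\alpha/\beta$ on $[\alpha,\beta]$. Therefore
\[
A\ge\int(\Lambda e^\phi)(-w)\,d\nu_+\ge\int(\Lambda e^\phi)(w)\,d\nu_+\ge A-A_2+(e^{D\alpha/\beta}-1)A_1 .
\]
Rearranging gives $e^{D\alpha/\beta}\le1+R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:run}]
Choose $\alpha\in(0,\beta)$ with $\nu([\alpha,\beta])>0$.

\emph{Step 1: two cutoffs along a history.} For $\tau\le t$, let
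\[
\Lambda(\mu)=L_\tau(\mu)f_\mu(x_\tau),\qquad\phi(\mu)=\mu(x_t-x_\tau)+\log\frac{L_t(\mu)}{L_\tau(\mu)}.
\]
Both $L_\tau$ and $L_t/L_\tau$ are products of factors $F_\cdot(x_i)$ and $G_\cdot(x_i)$. By Lemma \ref{lem:signals}(i), $\Lambda$ is log-concave and $\phi$ is concave. Both $\Lambda$ and $\Lambda e^\phi=L_tf_\cdot(x_t)$ are balanced. Lemma \ref{lem:balance} yields
\begin{equation}\label{eq:key}
(\beta+\wl)(x_t-x_\tau)\le C+\log\frac{L_t(-\wl)/L_\tau(-\wl)}{L_t(\beta)/L_\tau(\beta)}.
\end{equation}
Applying this to the history with all actions reversed gives
\begin{equation}\label{eq:key2}
\log\frac{L_t(-\beta)/L_\tau(-\beta)}{L_t(\wl)/L_\tau(\wl)}\le C+(\beta+\wl)(x_t-x_\tau).
\end{equation}

\emph{Step 2: if $a_{t-1}=+1$, then $x_t\le C$.} Let $\Lambda=L_{t-1}f_\cdot(x_{t-1})$. Then $L_t=\Lambda r$, where
\[
r(\mu)=\frac{G_\mu(x_{t-1})}{f_\mu(x_{t-1})}=\int_0^\infty e^{\mu u}\frac{f_0(x_{t-1}+u)}{f_0(x_{t-1})}\,du
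\]
is increasing. Since $\Lambda rf_\cdot(x_t)$ is balanced and $r(-w)\le r(0)\le r(w)$,
\[
\int\Lambda(w)f_w(x_t)\,d\nu_+\le\int\Lambda(-w)f_{-w}(x_t)\,d\nu_+ .
\]
Lemma \ref{lem:balance} with $\phi(\mu)=\mu x_t-\psi(\mu)$ gives $x_t\le C$. By symmetry, $x_t\ge-C$ if $a_{t-1}=-1$. In particular, $y_n\ge y_1\ge-C$, so Lemma \ref{lem:signals} applies along all runs with the same constants.

\emph{Step 3: the start of a run.} Let $y_0$ be the cutoff of the agent who starts the run. She is the first agent or follows an action $+1$, so $y_0\le C$. By Lemma \ref{lem:signals}(ii),
\[
\frac{F_{-\wl}(y_0)}{F_\beta(y_0)}=\frac{G_{\wl}(-y_0)}{G_{-\beta}(-y_0)}\le Ce^{-(\beta+\wl)y_0}.
\]
Applying \eqref{eq:key} to her action gives $(\beta+\wl)(y_1-y_0)\le C-(\beta+\wl)y_0$. Thus $y_1\le C$.

\emph{Step 4: within a run.} By Lemma \ref{lem:signals}(iv), inequalities \eqref{eq:key} and \eqref{eq:key2} become
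\[
c\sum_{k=m}^{n-1}G_{\wl}(y_k)-C\le y_n-y_m\le C+C\sum_{k=m}^{n-1}G_\beta(y_k).
\]
This proves (iii). It also proves (ii), since $G_{\wl}(y_n)\le1$. Taking consecutive indices in (iii) bounds the increments. If $(y_k)$ were bounded, the left side of (ii) would diverge while the right side stayed bounded. Hence $y_k\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We first translate Proposition \ref{prop:run} into bounds under an arbitrary signal density.

\begin{lemma}\label{lem:hazard}
The following hold uniformly over runs of $-1$.
\begin{enumerate}
\item For $\mu\in M$ and every integer $j$, $\sum_{k:\,j\le y_k<j+1}G_\mu(y_k)\le Ce^{(\mu-\wl)j}$.
\item If $\mu<\wl$, then $\Prob_\mu[N=\infty]\ge c$. If $\mu\in\Omega$, then $\Prob_\mu[N=\infty]=0$.
\item If $0<\delta<\mu-\wl$, then $\sum_{k:\,y_k<y}G_\mu(y_k)\ge ce^{\delta y}$ for all $y\ge C$.
\end{enumerate}
\end{lemma}

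\begin{proof}
For $\mu=\wl$, part (i) is Proposition \ref{prop:run}(ii), applied to the first and last indices in the sum. Lemma \ref{lem:signals}(ii) extends it to every $\mu$.

If $\mu<\wl$, summing over $j\ge-C$ gives $\sum_kG_\mu(y_k)\le C$. If $\mu\in\Omega$, Proposition \ref{prop:run}(i) and (iii) with $\beta=\mu$ give $\sum_kG_\mu(y_k)=\infty$. Part (ii) now follows from \eqref{eq:N} and Lemma \ref{lem:signals}(iv).

For (iii), let $\beta=\mu-\delta\in\Omega$, and let $C_0$ be the constant in Proposition \ref{prop:run}. Take $y\ge3C_0$. Let $m$ be the first index with $y_m\ge y-3C_0$, and let $n$ be the first with $y_n\ge y$. By Proposition \ref{prop:run}(i), $y_m\le y-2C_0$. Proposition \ref{prop:run}(iii) then gives $\sum_{k=m}^{n-1}G_\beta(y_k)\ge1$. For these $k$ we have $y-3C_0\le y_k<y$, and so $G_\mu(y_k)\ge ce^{\delta y}G_\beta(y_k)$.
\end{proof}

Under $\Prob_\omega$ with $\omega>0$, runs of $-1$ are wrong and runs of $+1$ are correct. The latter are mirror images of runs of $-1$ under $\Prob_{-\omega}$. By Lemma \ref{lem:hazard}(ii), there is thus an $\eta=\eta(\omega)\in(0,1)$ such that
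\begin{equation}\label{eq:eta}
\text{after any history, a new correct run is infinite with probability at least }\eta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By symmetry we may take $\theta=+1$ and work under $\Prob_\omega$.

(i) Choose $\kappa<\delta'<\delta<\omega-\wl$. Consider any wrong run and a large $n$. If $y_n\ge z_n$, Lemma \ref{lem:hazard}(iii) gives $\sum_{k\le n}G_\omega(y_k)\ge ce^{\delta z_n}$. If $y_n<z_n$, the same sum is at least $nG_\omega(z_n)\ge ce^{(\omega-\wl)z_n}$. In both cases, $\Prob_\omega[N>n]\le\exp(-ce^{\delta z_n})$.

By the definition of $\kappa$, for large $n$ we have $\log n=\log(1/G_{\wl}(z_n))\le e^{\delta'z_n}$. Hence
\begin{equation}\label{eq:wrong}
\Prob_\omega[N>n]\le C\exp\big(-c(\log n)^{\delta/\delta'}\big)\qquad(n\ge1).
\end{equation}
This decays faster than any power of $n$, uniformly over wrong runs.

Let $W_i$ be the length of the $i$th wrong run, or zero if there is none. That run occurs only if $i-1$ correct runs have ended. By \eqref{eq:eta} and \eqref{eq:wrong}, $\E_\omega[W_i^p]\le C(1-\eta)^{i-1}$ for each fixed $p\ge1$. Since $W=\sum_iW_i$, Minkowski's inequality gives $\E_\omega[W^p]<\infty$.

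(ii) The first agent starts a wrong run with positive probability, so it suffices to show that this run has infinite expected length. If $\omega<\wl$, this follows from Lemma \ref{lem:hazard}(ii). Otherwise choose $\omega-\wl<\delta<\delta'<\kappa$.

Once the cutoff has reached $y$, each agent ends the run with probability at most $G_\omega(y)$. By \eqref{eq:N} and Lemma \ref{lem:signals}(iv), for every $y\ge1$,
\begin{equation}\label{eq:lowN}
\E_\omega[N]\ge\frac1{G_\omega(y)}\exp\Big(-C\sum_{k:\,y_k<y}G_\omega(y_k)\Big).
\end{equation}
The sum is at most $Ce^{\delta y}$ by Lemma \ref{lem:hazard}(i). On the other hand, $1/G_\omega(y)\ge\exp(e^{\delta'y})$ along a sequence $y\to\infty$. Thus $\E_\omega[N]=\infty$.
\end{proof}

\section{The Speed of Learning}

In this appendix $\kappa=0$. Then $\log\log t=o(z_t)$, and so
\begin{equation}\label{eq:sum}
\sum_t t^{-1}e^{-cz_t}<\infty\qquad\text{for every }c>0.
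\end{equation}
We write $\lambda=\omega+\wl$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rate}(i)]
Fix $\lambda'\in(0,\lambda)$ and let $p(t)=t^{-1}e^{-\lambda'z_t}$. This function is decreasing and summable, and $p(1)=1$. By \eqref{eq:z},
\begin{equation}\label{eq:p}
p(\tau)\le(t/\tau)^Cp(t)\qquad(1\le\tau\le t).
\end{equation}
We show that $\Prob_\omega[a_t=-1]\le Cp(t)$.

\emph{Step 1: one run.} By \eqref{eq:wrong} and \eqref{eq:p}, a wrong run has length at least $n$ with probability at most $Cp(n)$.

By symmetry, a correct run has length exactly $n$ with probability at most
\[
G_{-\omega}(y_n)\le Ce^{-\lambda y_n}G_{\wl}(y_n),
\]
where $(y_k)$ are the cutoffs of its mirror image. If $y_n\ge z_n$, this is at most $Cp(n)$. Suppose instead that $y_n<z_n$. Since the cutoffs increase, Proposition \ref{prop:run}(ii) with $m=1$ gives $G_{\wl}(y_n)\le C(1+z_n)/n$, where we take $C\ge1$. For large $n$, the number $\tau=n/(C(1+z_n))$ lies in $[2,n]$. Then \eqref{eq:z} gives $y_n\ge z_\tau\ge z_n-C\log(2+z_n)$. Thus
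\[
G_{-\omega}(y_n)\le C(2+z_n)^Cn^{-1}e^{-\lambda z_n}\le Cp(n).
\]
We conclude that there is a $C_1$ such that any run, after any history, has length $n$ with probability at most $C_1p(n)$, for all $n$.

\emph{Step 2: many runs.} Choose $\eps>0$ with $\rho^2:=(1+\eps)(1-\eta+\eps)<1$. Choose $n_0\ge1$ with $C_1\sum_{n>n_0}p(n)\le\eps$, and call a run \emph{long} if its length exceeds $n_0$. Condition on $a_1$, which determines which runs are correct. Put $r_i=1-\eta$ if run $i$ is correct and $r_i=1$ otherwise. Let $T_k$ be the last period of run $k$, with $T_k=\infty$ if fewer than $k$ runs end. We claim that
\begin{equation}\label{eq:Tk}
\Prob_\omega[T_k=t]\le Ck^C\rho^kp(t).
\end{equation}
If $t\le kn_0$, this holds because $\Prob_\omega[T_k<\infty]\le\prod_{i\le k}r_i\le C\rho^k$ and $p(t)\ge(kn_0)^{-C}$.

Now let $t>kn_0$. On $\{T_k=t\}$, some run $j\le k$ has length at least $t/k$, and so is long. Let $J\ni j$ be the set of long runs among the first $k$, and let $(n_i)_{i\in J}$ be their lengths. By successive conditioning, the probability that $k$ runs end with given $J$ and $(n_i)$ is at most
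\[
\prod_{i\in J}C_1p(n_i)\prod_{i\le k,\ i\notin J}r_i .
\]
We must have $t-kn_0\le\sum_{i\in J}n_i\le t$. Once the other $n_i$ are fixed, $n_j$ therefore takes at most $kn_0+1$ values, each with $p(n_j)\le p(t/k)$. Summing over $n_j$, then over the other $n_i$ and $J$, and finally over $j$, we get
\[
\Prob_\omega[T_k=t]\le\sum_{j=1}^k(kn_0+1)\,C_1p(t/k)\prod_{i\le k,\ i\ne j}(r_i+\eps).
\]
Correct and wrong runs alternate, so the product is at most $C\rho^k$. Together with \eqref{eq:p}, this proves \eqref{eq:Tk}.

\emph{Step 3.} Summing \eqref{eq:Tk} over $k$, some run ends in period $\tau$ with probability at most $Cp(\tau)$. If $a_t=-1$, then a wrong run started in some period $\tau+1\le t$ and lasted at least $t-\tau$ periods. Hence
\[
\Prob_\omega[a_t=-1]\le Cp(t)+C\sum_{\tau=1}^{t-1}p(\tau)p(t-\tau)\le Cp(t).
\]
The last step uses $\max\{\tau,t-\tau\}\ge t/2$, inequality \eqref{eq:p}, and the summability of $p$.
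\end{proof}

For the lower bound we need a period-by-period estimate along the first run.

\begin{lemma}\label{lem:first}
Let $(y_n)$ be the cutoffs of a run of $-1$ that starts in period $1$. For every $w\in(0,\wh)$,
\[
G_{-w}(y_n)\ge n^{-1}e^{-(w+\wl+o(1))z_n}.
\]
\end{lemma}

\begin{proof}
Here $y_n=x_{n+1}>0$, and $L_{n+1}(\mu)=F_\mu(0)\prod_{k<n}F_\mu(y_k)$ is decreasing in $\mu$. Fix $\wl<\beta'<\beta<\wh$ and $\alpha\in(0,\beta')$ with $\nu([\alpha,\beta'])>0$. Let $\Delta_n=y_{n+1}-y_n$. Apply Lemma \ref{lem:balance}(ii) to
\[
\Lambda(\mu)=L_{n+1}(\mu)f_\mu(y_n),\qquad\phi(\mu)=\mu\Delta_n+\log F_\mu(y_n).
\]
With Lemma \ref{lem:signals}(iv), this gives $\Delta_n\le CG_\beta(y_n)+CR$.

To bound $R$, fix $\delta\in(0,\beta-\wl)$. For $\mu\in[\alpha,\beta']$ and large $n$, Lemmas \ref{lem:signals}(iv) and \ref{lem:hazard}(iii) give
\[
\frac{\Lambda(\beta)}{\Lambda(\mu)}\le e^{\beta y_n}\frac{L_{n+1}(\beta)}{L_{n+1}(\beta')}\le\exp\big(\beta y_n-ce^{\delta y_n}\big)\le G_\beta(y_n)<1.
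\]
The third inequality uses $\kappa=0$. By log-concavity, $\Lambda\le\Lambda(\beta)$ to the right of $\beta$. Therefore $R\le G_\beta(y_n)/\nu([\alpha,\beta'])$, and so $\Delta_n\le CG_\beta(y_n)$.

The hazard rate $h=f_\beta/G_\beta$ is nondecreasing, so $h(y)\le\log(1/G_\beta(y+1))\le e^{o(y)}$. Since $G_\beta$ decays at least exponentially, $\Delta_nh(y_{n+1})\to0$. It follows that
\[
\frac1{G_\beta(y_{n+1})}-\frac1{G_\beta(y_n)}\le\frac{e^{\Delta_nh(y_{n+1})}-1}{G_\beta(y_n)}\le Ch(y_{n+1}).
\]
Summing gives $1/G_\beta(y_n)\le Cn\,h(y_n)$. By Lemma \ref{lem:signals}(ii), $nG_{\wl}(y_n)\ge e^{-(\beta-\wl+o(1))y_n}$. As $\beta>\wl$ is arbitrary,
\[
nG_{\wl}(y_n)\ge e^{-o(y_n)}.
\]
If $y_n>z_n$, Lemma \ref{lem:signals}(iii) gives $nG_{\wl}(y_n)\le e^{-c(y_n-z_n)}$. The two bounds imply $y_n\le(1+o(1))z_n$. The claim now follows from $G_{-w}(y_n)\ge ce^{-(w+\wl)y_n}G_{\wl}(y_n)$.
\end{proof}

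Let $E_n$ be the event that $a_1=\dots=a_n=-1$ and $a_{n+1}=+1$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}(i)]
If $\theta=-1$, agent $n+1$ errs on $E_n$. By Lemma \ref{lem:hazard}(ii), $\Prob_{-\omega}[E_n]\ge cG_{-\omega}(y_n)$. Apply Lemma \ref{lem:first} with $w=\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(ii)]
In this proof, probabilities refer to the given strategy profile. Suppose that the inequality fails for all large $t$. By \eqref{eq:sum}, the actions converge to $-1$ almost surely under $\Prob_{-\omega}$. There are countably many sequences that do so. Hence one of them, say $\mathbf b$, has positive $\Prob_{-\omega}$-probability.

Let $d_t(\mu)$ be the $\Prob_\mu$-probability that agent $t$ departs from $\mathbf b$, given that all her predecessors followed it. Since $d_t(-\omega)<1$ and the densities $f_\mu$ are positive, $d_t(\mu)<1$ for all $\mu$. For large $t$, a departure is a mistake in state $-1$, so
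\[
d_t(-\omega)\le Ct^{-1}e^{-(\lambda+\eps)z_t}.
\]
Take $\beta\in[\wl,\wh)$. Splitting the signals at any $y$ gives
\[
d_t(\beta)\le G_\beta(y)+Ce^{(\beta+\omega)y}d_t(-\omega).
\]
Fix $\xi\in(0,\eps/\lambda)$ and set $y=(1+\xi)z_t$. Let $c_0$ be the constant of Lemma \ref{lem:signals}(iii) for $\mu=\wl$. Then, for large $t$,
\[
t\,d_t(\beta)\le Ce^{[(\beta-\wl)(1+\xi)-c_0\xi]z_t}+Ce^{[(\beta+\omega)(1+\xi)-\lambda-\eps]z_t}.
\]
Both brackets are negative at $\beta=\wl$, and hence for all $\beta$ close to $\wl$. These $\beta$ form a set of positive $\nu_+$-measure. For each of them, \eqref{eq:sum} gives $\sum_td_t(\beta)<\infty$, so $\mathbf b$ has positive $\Prob_\beta$-probability. But $\mathbf b$ is a wrong herd when $\theta=+1$. This contradicts correct herding.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Given Theorems \ref{thm:main} and \ref{thm:rate}, only the case $\omega=\wl>0$ remains. By Lemma \ref{lem:hazard}(i), the sum in \eqref{eq:lowN} is then at most $Cy$. Thus $\E_\omega[N]\ge e^{-Cy}/G_\omega(y)$, which tends to infinity with $y$.
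\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exante}]
Fix $\beta\in(\wl,\wh)$ and $\alpha\in(0,\beta)$ with $\nu([\alpha,\beta])>0$. On $E_n$, agent $n+1$ prefers $+1$, so
\[
\int\Prob_w[E_n]\,d\nu_+\ge\int\Prob_{-w}[E_n]\,d\nu_+ .
\]
For $w\in[\alpha,\beta]$, monotonicity in $w$ and Lemma \ref{lem:hazard}(ii) give
\[
\Prob_{-w}[E_n]\ge\Prob_{-\alpha}[a_\tau=-1\text{ for all }\tau]\,G_{-\beta}(y_n)\ge cG_{-\beta}(y_n).
\]
The events $E_t,\dots,E_{2t-1}$ are disjoint, and each implies $a_t=-1$. By Lemma \ref{lem:first} and \eqref{eq:z},
\[
\int\Prob_w[a_t=-1]\,d\nu_+\ge ct\,G_{-\beta}(y_{2t})\ge e^{-(\beta+\wl+o(1))z_t}.
\]
Let $\beta$ decrease to $\wl$.
\end{proof}

\section{Learning about Informativeness}

\begin{proof}[Proof of Proposition \ref{prop:herd}]
Let $\omega\in\Omega$. Under $\Prob_\omega$, every wrong run ends almost surely by Lemma \ref{lem:hazard}(ii), and there are finitely many runs by \eqref{eq:eta}. Since $\Omega$ carries $\nu_+$, correct herding holds. The distribution of actions under $\Prob_\omega$ is thus concentrated on the countable set of sequences that converge to $+1$. Every finite history has positive probability, so by \eqref{eq:eta} each of these sequences has positive probability. The null sets are therefore the same for all $\omega\in\Omega$.
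\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Suppose first that $\wl>0$. By Lemma \ref{lem:hazard}(ii), the constant sequence $-1$ has positive probability under $\Prob_\mu$ for every $\mu\le0$. Along it, $q_t$ converges to a point of $(0,1)$, so learning fails.

Now suppose that $\nu((0,\eps])\ge\eps^k$ for small $\eps$. We show that every run ends almost surely under $\Prob_0$. By Proposition \ref{prop:herd}, the event $\{\omega>0\}$ then coincides almost surely with the event that actions converge. L\'evy's zero--one law then gives the result, as in \citet[Proposition 1]{Huang}.

Assume to the contrary that some run of $-1$ has $\sum_iG_0(y_i)<\infty$. Let $L$ be the likelihood of the history through its first action, and put
\[
\ell_n(\mu)=\log L(\mu)+\sum_{i<n}\log F_\mu(y_i).
\]
Each $\ell_n$ is concave and nonpositive, and $\ell_n(0)$ decreases to a finite limit $\ell_\infty$.

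\emph{Step 1: $\ell_n$ is almost flat on the scale $1/y_n$.} Fix $v\in\mathbb R$. For large $n$ we have $F_{v/y_n}(0)\ge1/4$. For $i<n$ with $y_i\ge0$, Lemma \ref{lem:signals}(ii) then gives
\[
-\log F_{v/y_n}(y_i)\le4G_{|v|/y_n}(y_i)\le8e^{|v|}G_0(y_i).
\]
Only finitely many $y_i$ are negative. By dominated convergence, the concave functions $g_n(v)=\ell_n(v/y_n)-\ell_n(0)$ tend to zero pointwise. Their slopes on $[-U,U]$ lie between $g_n(U+1)-g_n(U)$ and $g_n(-U)-g_n(-U-1)$. Hence, for each $U$ and all large $n$, we have $|g_n(v)|\le|v|/2$ on $[-U,U]$.

\emph{Step 2: the agent at the cutoff cannot be indifferent.} By Lemma \ref{lem:cutoff}, $\int J_n\,d\nu_+=0$, where
\[
J_n(w)=e^{-\psi(w)}\big(e^{wy_n+\ell_n(w)}-e^{-wy_n+\ell_n(-w)}\big).
\]
We always have $J_n(w)\ge-e^{-wy_n}$. By Step 1, for each $U$ and all large $n$,
\begin{equation}\label{eq:J}
J_n(w)\ge2e^{\ell_n(0)-\psi(w)}\sinh(wy_n/2)\ge\tfrac12e^{\ell_\infty}wy_n\qquad\text{if }0<wy_n\le U.
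\end{equation}

Let $K=k+1$. Choose an integer $r\ge0$ with $\sum_{l>r}2^{Kl}e^{-2^l}<\frac12e^{\ell_\infty}$, and set $U=2^{r+2}$. For $j\in\mathbb Z$, let $B_j=(2^{-j},2^{1-j}]$ and $m_j=\nu(B_j)$. The sequence $2^{Kj}m_j$ is at most one for $j\le0$. It is unbounded as $j\to\infty$, since otherwise $\nu((0,\eps])=O(\eps^{k+1})$. So there are arbitrarily large $j$ with $m_j>0$ and $m_{j-l}\le2^{Kl}m_j$ for all $l\ge0$.

For such a large $j$, Proposition \ref{prop:run}(i) provides an $n$ with $2^j\le y_n\le2^{j+1}$, and this $n$ is large enough for \eqref{eq:J} to hold. On $B_j$ we have $1<wy_n\le4$. On $B_i$ with $i\ge j-r$ we have $wy_n\le U$, so $J_n\ge0$. On $B_{j-l}$ we have $wy_n>2^l$. Therefore
\[
0=\int J_n\,d\nu_+\ge m_j\Big(\tfrac12e^{\ell_\infty}-\sum_{l>r}2^{Kl}e^{-2^l}\Big)>0,
\]
a contradiction. By \eqref{eq:N} and symmetry, every run ends almost surely under $\Prob_0$.
\end{proof}

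\end{document}
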